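\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rid}{\rho_{\mathrm{id}}}
\newcommand{\rrel}{\rho_{\mathrm{rel}}}
\newcommand{\rran}{\rho_{\mathrm{rand}}}

\begin{document}

\title{Parallel solutions for preemptive makespan scheduling \\ on arbitrarily many machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online preemptive makespan minimization where the algorithm builds $k$ solutions and pays for the best one, and the guarantee must hold for every number of machines. On identical machines, two solutions give a deterministic competitive ratio below $1.475$, while a single solution cannot beat $\frac{e}{e-1}\approx1.582$. This answers a question of Epstein. For $0<\eps\leq\frac1{60}$, we determine the number of solutions that a deterministic algorithm needs for the ratio $1+\eps$ to within one solution. As $\eps\to0$, this number is $\lceil\frac1\eps\ln\frac1\eps+1+o(1)\rceil$. For uniformly related machines, in the worst case over the speeds, we prove that the problem is equivalent to a bidding problem. This yields deterministic bounds that are again within one solution for large $k$, and the exact randomized competitive ratio for every $k$.
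\end{abstract}

\section{Introduction}
In online preemptive scheduling, jobs of sizes $p_1,p_2,\ldots>0$ are revealed one at a time. There are $m$ machines, with speeds $s_1\geq\cdots\geq s_m>0$. They are called uniformly related, and they are identical if all speeds equal $1$. A new job must immediately and irrevocably receive time intervals on the machines, such that the sum of their lengths, weighted by speeds, is its size. A machine never runs two jobs at once, and a job never runs on two machines at once. Idle time is permitted. The makespan of a solution is the last time at which it runs a job, and $\OPT_j$ denotes the optimal offline makespan of the first $j$ jobs. On identical machines, $\OPT_j$ is the maximum of the largest size and the average load \cite{McN}.

An algorithm with $k$ {\it parallel solutions} maintains $k$ such schedules and assigns every job in all of them. When the input stops, its cost is the smallest of the $k$ makespans. It is $R$-competitive if this cost never exceeds $R$ times the optimum. For a randomized algorithm we use the expected cost, on inputs that do not depend on the random bits. Having $2^b$ solutions is the same as having $b$ bits of advice. The model goes back to Kellerer, Kotov, Speranza, and Tuza \cite{KKST}, and its non-preemptive version on many machines was studied by Albers and Hellwig \cite{AH}.

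With one solution and $m$ identical machines, the best ratio is $\frac{m^m}{m^m-(m-1)^m}$, even with randomization, and it tends to $\frac e{e-1}$ \cite{CVW,Sg}. For related machines, Ebenlendr, Jawor, and Sgall \cite{EJS} gave a deterministic algorithm that is optimal for every speed vector, also among randomized algorithms. Its ratio is at most $e$. Chen and Xiao \cite{CX} recently proved a lower bound of $e$ for randomized non-preemptive algorithms on related machines.

Preemptive scheduling with parallel solutions was studied by Epstein \cite{Eps}. She proved that the best ratio for two solutions and two identical machines is $\sqrt5-1$. She also showed that the ratio $1+\eps$ requires $\Omega(1/\eps)$ solutions and can be reached with $O(1/\eps^2)$. The scheme of \cite{AH} for guessing the optimum reduces the last bound to $O(\frac1\eps\log\frac1\eps)$. Epstein asked whether two solutions can beat $\frac e{e-1}$ for all $m$, or beat one solution for a fixed $m>2$. She also proposed the study of related machines and of other numbers of solutions.

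\medskip
\noindent{\bf Our results.} We answer both questions positively, and we find the trade-off between the ratio and the number of solutions almost exactly. Our algorithms work for every $m$. Our lower bounds concern ratios that are guaranteed for all $m$ (and for all speeds, in the case of related machines), where the algorithm may depend on the machines. They are not claims about a fixed $m$.

\begin{itemize}
\item On identical machines, $k$ solutions give the deterministic ratio
$$\rid(k)=\frac1{1-e^{-k\delta}}\ ,\qquad\mbox{where $\delta$ solves }\ \delta e^{(k-1)\delta}=1\ .$$
Thus $\rid(1)=\frac e{e-1}$ and $\rid(2)\approx1.4742$. For every target ratio in $(1,\frac{61}{60}]$, the algorithm uses at most one solution more than any deterministic algorithm needs (Theorem \ref{thm:id}). Two solutions also beat one for each fixed $m\geq3$ (Proposition \ref{fixed}).

\item On related machines, $k\geq4$ solutions give the deterministic ratio
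$$\rrel(k)=\frac2{1+(1-\frac2k)\,k^{-2/(k-2)}}\ .$$
For sufficiently large $k$, no deterministic algorithm has a ratio below $\rrel(k+13/\ln k)$ (Theorem \ref{thm:rel}).

\item On related machines, the best randomized ratio is, for every $k\geq1$, exactly
$$\rran(k)=\min_{\delta>0}\frac{e^\delta-1}{\delta\,(1-e^{-k\delta})}$$
(Theorem \ref{thm:rand}). The value for $k=1$ is $e$, and we regard that case as essentially known, given \cite{EJS,CX}.
\end{itemize}
The first two ratios are $1+(1+o(1))\frac{\ln k}k$, and the third is $1+(1+o(1))\frac{\ln k}{2k}$. So randomization, which is useless for one solution, asymptotically saves half of the solutions on related machines. We do not determine the exact deterministic ratio for any particular $k\geq2$. Table \ref{tab} shows the bounds for small $k$.

\begin{table}[h!]
\centering\renewcommand{\arraystretch}{1.2}\small
\begin{tabular}{||l||c|c|c|c||}
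\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline\hline
identical, deterministic, upper bound & $\frac e{e-1}$ \cite{CVW} & 1.475 & 1.386 & 1.328\\ \hline
identical, deterministic, lower bound & $\frac e{e-1}$ \cite{CVW} & 1.385 & 1.301 & 1.251\\ \hline
related, deterministic, upper bound & $e$ \cite{EJS} & 2.225 & 1.943 & $16/9$\\ \hline
related, randomized, tight (rounded) & $e$ & 1.917 & 1.641 & 1.499\\ \hline
\end{tabular}
\caption{\label{tab}Competitive ratios with $k$ solutions and arbitrarily many machines.}
\end{table}

Each of our solutions is described by deadlines for the jobs, and Section \ref{sec:dl} shows when deadlines can be met online. A solution is competitive only for some values of the optimum, and the $k$ sets of such values must cover the positive axis. The task is then to find how dense one such set can be on a logarithmic scale. On related machines, different solutions may have different worst inputs. We overcome this by building one input that is hard for all solutions simultaneously.

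We write $x^+=\max\{x,0\}$, and $\|G\|=\int_G\frac{dx}x$ for the logarithmic measure of $G\subseteq(0,\infty)$. When a closed set $G$ is fixed, $g(x)$ denotes its smallest element that is at least $x$.

\section{Scheduling with deadlines}\label{sec:dl}
Let $s_i=0$ for $i>m$, let $S_\ell=s_1+\cdots+s_\ell$, and let $p(J)$ be the total size of a set $J$ of jobs. The next proposition is a form of the classical results on deadlines \cite{Horn,SC}. We include a proof, which uses the virtual machines of \cite{ES,EJS}.

\begin{proposition}\label{dl}
Suppose that job $j$ arrives with a deadline $d_j$, where $0\leq d_1\leq d_2\leq\cdots$. A schedule meeting all deadlines exists if and only if
\begin{equation}\label{feas}
p(J)\leq\sum_{i=1}^{|J|}s_i\,d_{j_i}\qquad\mbox{for every set of jobs }J=\{j_1>j_2>\cdots\}\ .
\end{equation}
There is a deterministic online algorithm that meets all deadlines whenever \eqref{feas} holds.
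\end{proposition}
\begin{proof}
Between the times $d_{j_{i+1}}$ (read as $0$ for $i=|J|$) and $d_{j_i}$, at most $i$ jobs of $J$ can run, at total speed at most $S_i$. Summing over $i$ shows that \eqref{feas} is necessary.

For the algorithm, add infinitely many machines of speed zero. Let the {\it horizon} $d$ be at least the deadline of every assigned job. At any time in $[0,d)$, virtual machine $\ell$ is the $\ell$th fastest idle machine. Let $q_\ell$ be the work that it can do during $[0,d)$, and let $F_\ell=q_1+\cdots+q_\ell$. The values $q_\ell$ are non-increasing, and zero for $\ell>m$. We maintain, for all $\ell\geq1$, the invariant
$$F_\ell=\min_J\Big\{d\,S_\ell+\sum_is_{\ell+i}\,d_{j_i}-p(J)\Big\}\ ,$$
where $J$ ranges over all subsets of the assigned jobs. It holds initially, and raising the horizon adds the same amount to both sides.

When job $j$ arrives, set $d=d_j$. The invariant and \eqref{feas} for the sets $J\cup\{j\}$ give $p_j\leq F_1=q_1$. Choose $h$ with $q_h\geq p_j>q_{h+1}$. Run $j$ on virtual machine $h$ during $[0,\tau)$ and on virtual machine $h+1$ during $[\tau,d)$. By continuity, some $\tau$ makes the work exactly $p_j$. Now $F_\ell$ is unchanged for $\ell<h$, and it becomes $F_{\ell+1}-p_j$ for $\ell\geq h$. In both cases the new value is $\min\{F_\ell,F_{\ell+1}-p_j\}$. The two terms account for the sets that omit $j$ and those that contain it, so the invariant is kept.
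\end{proof}

\section{Identical machines}\label{sec:id}
For a ratio $R=1+\eps>1$, let $Q=\frac R{R-1}=\frac R\eps$. If $R\leq\frac e{e-1}$, then $Q\geq e$, and there is a unique $\delta\in(0,1]$ with $e^\delta=Q\delta$. In this case we let
$$\kappa=\kappa(R)=\frac{\ln Q}\delta\ .$$
The function $\kappa$ is continuous, and it is the inverse of $\rid$. Let $K(R)$ be the smallest $k$ such that for every $m$ there is a deterministic $R$-competitive algorithm with $k$ solutions on $m$ identical machines. We first bound $K(R)$ from below.

\begin{proposition}\label{lowid}
For every $R>1$ we have $K(R)\geq Q\ln Q-Q+1$. If $R\leq\frac{61}{60}$, then also $K(R)\geq\kappa-\frac2{\ln Q}$.
\end{proposition}

The input is the geometric sequence of \cite{CVW,Sg}. A solution that is nearly optimal at some moment keeps nearly all machines busy until about its makespan. It cannot stay nearly optimal for long, and it cannot become so again until the optimum has grown by a factor of order $Q$.

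\medskip
\begin{proof}
By continuity, it suffices to prove the two bounds for the number $k$ of solutions of algorithms whose ratio $\rho$ is strictly smaller than $R$. For the second bound we may assume $\eps\leq\frac1{55}$.

Choose $m$ so that $\theta=\frac m{m-1}$ satisfies $\rho\theta\leq R$. The input has $m$ jobs of size $1$, followed by jobs of sizes $x_j=\theta^j$ for $j=1,\ldots,N$. Let $x_0=1$ and $X=x_N$. Since $x_j=m(x_j-x_{j-1})$, the total size after the job of size $x_j$ is $mx_j$, and the optimum is $x_j$.

Fix one solution. Let $D(1)$ be its makespan after the unit jobs, and for $x\in(x_{j-1},x_j]$ let $D(x)$ be its makespan after the job of size $x_j$. This is a non-decreasing, left-continuous step function. Hence
$$G=\{x\in[1,X]:D(x)\leq Rx\}$$
is a finite union of closed intervals, some of which may be points. Since $\rho\theta\leq R$, the sets $G$ of the $k$ solutions cover $[1,X]$. As $X$ can be arbitrarily large, it is enough to prove
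\begin{equation}\label{goal}
\kappa'\cdot\|G\|\leq\ln X+\ln Q\ ,
\end{equation}
where $\kappa'$ is the claimed bound. We may assume $G\neq\emptyset$.

Let $a\in G$ and $t=Ra$. The unit jobs are completed by time $t$. The part of the job of size $x_j$ that is run before time $t$ is at least
$$\big(x_j-(D(x_j)-t)^+\big)^+\geq m\int_{x_{j-1}}^{x_j}\Big(1-\frac{(D(x)-t)^+}x\Big)^+dx\ .$$
The total work before time $t$ is at most $mt$. The integrand is $1$ for $x\leq a$, and $D(x)\leq R\,g(x)$ for $x\leq\max G$. Therefore,
\begin{equation}\label{horn}
\int_a^{\max G}\big(x-R(g(x)-a)\big)^+\,\frac{dx}x\leq\eps a\qquad\mbox{for every }a\in G\ .
\end{equation}

\noindent{\it The first bound.} Keeping only the points $x\in G$ in \eqref{horn} gives $\int_{G\cap[a,Qa]}(Q-\frac xa)\frac{dx}x\leq1$. This holds for every $a>0$: if the domain is non-empty, replacing $a$ by $g(a)$ does not decrease the integral. Integrate it with respect to $\frac{da}a$ over $[1/Q,X]$. Each $x\in G$ gets the weight $\int_1^Q(Q-z)\frac{dz}z=Q\ln Q-Q+1$, which proves \eqref{goal}.

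\smallskip
\noindent{\it The second bound.} Now $\eps\leq\frac1{55}$, so $\ln Q>4$, $\delta<\frac12$, and $\kappa>8$.

We claim that the ratio $z\geq1$ between two points of $G$ is at most $1+3\eps$ or at least $Q/5$. Since \eqref{horn} is invariant under scaling, let the points be $1$ and $z<Q/5$. Put $y=R-\eps z>\frac45R$. Using $g(x)\leq z$ on $[1,z]$, we get from \eqref{horn} that
$$\frac1z\int_1^z\big(y-(z-x)\big)^+dx\leq\eps\ .$$
If $z-1\geq y$, the left side is $\frac{y^2}{2z}>\frac85R\eps$, which is impossible. Otherwise it is at least $\frac{(z-1)y}{2z}\geq\frac25(1-\frac1z)$, and this gives $z\leq1+3\eps$.

Thus $G$ splits into {\it clusters} $G_1,\ldots,G_n$, whose minima $a_i$ satisfy $G_i\subseteq[a_i,(1+3\eps)a_i]$ and $a_{i+1}\geq a_iQ/5$. Let
$$\mu_i=\|G_i\|\ ,\qquad\beta_i=\ln\frac{\max G_i}{a_i}-\mu_i\ ,\qquad\chi_i=\int_{G_{i+1}}\Big(1-\frac x{Qa_i}\Big)^+\frac{dx}x\ ,$$
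where $\chi_n=0$. So $\beta_i$ is the measure of the holes inside cluster $i$.

Apply \eqref{horn} at $a_i$, scaled so that $a_i=1$, and let $z=\max G_i=e^{\mu_i+\beta_i}$. The points of $G_i$ contribute at least $R\mu_i-\eps(z-1)$, where $z\leq e^{\mu_i}+2\beta_i$. The holes contribute at least $(1-3R\eps)\beta_i$, and $G_{i+1}$ contributes $R\chi_i$. Since $1-3R\eps-2\eps\geq\frac45R$, dividing by $R$ gives
$$\mu_i+\tfrac45\beta_i+\chi_i\leq e^{\mu_i}/Q\ .$$
In particular $\mu_ie^{-\mu_i}\leq1/Q=\delta e^{-\delta}$. As $\mu_i<1$, we get $\mu_i\leq\delta$, and so $e^{\mu_i}/Q\leq\delta$. Letting $\Delta_i=\delta-\mu_i$, we have
\begin{equation}\label{deficit}
\Delta_i\geq\tfrac45\beta_i+\chi_i\ .
\end{equation}

Next, we show that clusters that are too close must lose measure. For $i<n$, let $\sigma_i=\ln(Qa_i/a_{i+1})\leq\ln5$. At the point $x=a_{i+1}e^r$ with $r\geq0$, the integrand of $\chi_i$ is $(1-e^{r-\sigma_i})^+$. It is at most $\frac45$, and by the concavity of $1-e^{-u}$ on $[0,\ln5]$ it is at least $0.49(\sigma_i-r)$. The values $r\in[0,\delta]$ for which $x\notin G_{i+1}$ have total length at most $\beta_{i+1}+\Delta_{i+1}$. Let $h=4/\kappa\leq\delta$. Integrating over $r\in[0,h]$ only, we get
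$$\chi_i\geq0.49\,h\,(\sigma_i-\tfrac h2)-\tfrac45(\beta_{i+1}+\Delta_{i+1})\ .$$
Substitute this in \eqref{deficit} and sum over $i$. The negative terms $\beta_{i+1}$ are covered by the positive ones, so $1.8\sum_i\Delta_i\geq0.49h\sum_{i<n}(\sigma_i-\frac h2)$. Hence
$$\sum_{i<n}\sigma_i\leq\frac{2n}\kappa+0.92\,\kappa\sum_i\Delta_i\ .$$
Let $\kappa'=\kappa-\frac2{\ln Q}\geq0.92\kappa$. By $\ln X\geq\ln(a_n/a_1)=(n-1)\ln Q-\sum_{i<n}\sigma_i$ and $\ln Q=\kappa\delta$,
$$\ln X+\ln Q\geq\kappa'n\delta-0.92\,\kappa\sum_i\Delta_i\geq\kappa'\Big(n\delta-\sum_i\Delta_i\Big)=\kappa'\|G\|\ ,$$
which is \eqref{goal}.
\end{proof}

\noindent{\bf The algorithm.} Let $1<R\leq\frac e{e-1}$ and $k=\lceil\kappa\rceil$. Solution $i$, for $i=0,\ldots,k-1$, uses the set
$$G^{(i)}=\bigcup_{n\in\mathbb Z}\big[Q^ne^{i\delta},\ Q^ne^{(i+1)\delta}\big]\ .$$
It gives job $j$ the deadline $R\cdot g(\OPT_j)$, where $g$ rounds up to $G^{(i)}$, and assigns the job by Proposition \ref{dl}. For $R=\rid(2)$, the axis is cut at the powers of $e^\delta\approx1.7632$, and the two solutions receive alternate pieces.

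\medskip
\noindent{\bf Analysis.} Since $e^{k\delta}\geq Q$, the sets cover $(0,\infty)$. Thus after job $j$ some solution has all its deadlines at most $R\cdot\OPT_j$, and it remains to prove feasibility.

\begin{claim}\label{clid}
The deadlines of every solution satisfy \eqref{feas}.
\end{claim}
\begin{proof}
The measure $dw/g(w)$ is invariant under scaling by $Q$. It therefore gives the same mass to every interval $[v/Q,v]$. Computing this mass over one interval of the set and the gap after it, we find
\begin{equation}\label{period}
\int_{v/Q}^v\frac{dw}{g(w)}=\delta+\frac{Q-e^\delta}Q=1\qquad\mbox{for all }v>0\ .
\end{equation}
Let $J=\{j_1>j_2>\cdots\}$ and $y_i=g(\OPT_{j_i})\geq p_{j_i}$. If $|J|\leq m$, then \eqref{feas} is immediate. Otherwise, define
$$w_1=p(J)/m\ ,\qquad w_{i+1}=w_i-y_i/m\quad(1\leq i\leq m)\ .$$
Then $mw_i$ is at most the total size of $j_i,j_{i+1},\ldots$, so $w_i\leq\OPT_{j_i}$. Consequently $g(w)\leq y_i$ for $0<w\leq w_i$. If we had $w_{m+1}>w_1/Q$, then each of the $m$ intervals $[w_{i+1},w_i]$ would have mass at least $1/m$, and $[w_1/Q,w_1]$ would have mass above $1$, contradicting \eqref{period}. Hence
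$$R\sum_{i=1}^my_i=Rm(w_1-w_{m+1})\geq R\Big(1-\frac1Q\Big)p(J)=p(J)\ ,$$
as required.
\end{proof}

The ratio $\rid(2)$ is below the single-solution ratio only for $m\geq5$. A different period handles all $m\geq3$, and the case $m=2$ is solved in \cite{Eps}.

\begin{proposition}\label{fixed}
For every $m\geq3$, there is a deterministic algorithm with two solutions whose ratio on $m$ identical machines is smaller than $\frac{m^m}{m^m-(m-1)^m}$.
\end{proposition}
\begin{proof}
Let $\theta=\frac m{m-1}$ and $c=\theta^{1-m}\max\{\theta^{-5/4},1-\theta^{1/4}/m\}<\theta^{-m}$. The ratio $R=\frac1{1-c}$ is smaller than the stated one. Use it with the sets $G=\bigcup_{n\in\mathbb Z}[\theta^{nm},\theta^{nm+m/2}]$ and $\theta^{m/2}G$. As in Claim \ref{clid}, we need $w_{m+1}\leq cw_1$ for each set.

Let $v_i=w_1\theta^{1-i}$. Since $y_i\geq w_i$, we always have $w_{i+1}\leq w_i/\theta$, so $w_i\leq v_i$. On the scale $\log_\theta$, the set has period $m$ and gaps of length $m/2\geq3/2$. Hence for some $i\leq m$ the interval $(v_i\theta^{-1/4},v_i\theta^{1/4})$ is disjoint from the set. Either $w_i\leq v_i\theta^{-1/4}$, and then $w_{i+1}\leq v_i\theta^{-5/4}$, or $y_i\geq v_i\theta^{1/4}$, and then $w_{i+1}\leq v_i(1-\theta^{1/4}/m)$. The remaining $m-i$ steps give $w_{m+1}\leq cw_1$.
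\end{proof}

Finally, as $\eps\to0$ we have $\frac1\delta=Q-\frac{e^\delta-1}\delta=\frac1\eps+O(\eps)$ and $\ln Q=\ln\frac1\eps+\eps+O(\eps^2)$. Thus $\kappa=\frac1\eps\ln\frac1\eps+1+o(1)$. Proposition \ref{lowid} and Claim \ref{clid} now give our first main result.

\begin{theorem}\label{thm:id}
For every $k\geq1$ there is a deterministic $\rid(k)$-competitive algorithm with $k$ solutions on any number of identical machines. For $1<R\leq\frac{61}{60}$,
$$\Big\lceil\kappa(R)-\frac2{\ln Q}\Big\rceil\leq K(R)\leq\lceil\kappa(R)\rceil\ ,$$
and these bounds differ by at most one. As $\eps\to0$, $K(1+\eps)=\lceil\frac1\eps\ln\frac1\eps+1+o(1)\rceil$.
\end{theorem}

\section{Uniformly related machines and bidding}\label{sec:bid}
A {\it bid set} $B$ is an unbounded set of positive numbers whose elements below any given value have a finite sum. For a target $x>0$, let $\cost_B(x)$ be the sum of the bids up to and including the first bid that is at least $x$. This is the online bidding problem of \cite{CKNY}. When only targets $x\leq X$ matter, we also allow finite sets with largest bid $X$. A {\it strategy} is a probability distribution on bid sets, and its cost is $c(x)=\mathbb E[\cost_B(x)]$.

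One direction of the equivalence combines two known ideas, doubling \cite{ES} and the removal of randomization \cite{EJS}.

\begin{proposition}\label{tosched}
For every strategy with finite cost $c$ and all speeds, one deterministic online solution can keep its makespan after job $j$ at most $c(\OPT_j)$, for every $j$.
\end{proposition}
\begin{proof}
Fix $B$. The jobs $j$ for which $b$ is the first bid that is at least $\OPT_j$ can be scheduled offline within time $b$. Concatenating these schedules meets the deadlines $\cost_B(\OPT_j)$, so these deadlines satisfy \eqref{feas}. The condition is linear, so their expectations satisfy it too. Now apply Proposition \ref{dl}.
\end{proof}

The converse says that there is one input on which {\it every} schedule pays almost as much as some strategy, for all targets at once. We encode each inequality of the bidding polyhedron by a family of jobs. The families are placed at such different scales that they can be presented together with almost no effect on the optimum. Linear programming duality was applied to bidding in \cite{CKNY}, and the speeds below are similar to those of Chen and Xiao \cite{CX}, who take $2^\ell$ machines of speed $2^{-\ell}$.

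\begin{proposition}\label{tobid}
Let $0<x_1<\cdots<x_N$ and $\eta>0$. There are a number $m$ and an input consisting of $N$ phases, for the speeds $1,\frac12,\ldots,\frac1m$, with the following properties.
\begin{enumerate}
\item[(i)] The optimum after phase $n$ is at most $(1+\eta)x_n$.
\item[(ii)] If a schedule completes the jobs of the first $n$ phases by time $D_n$, where $D_1\leq\cdots\leq D_N$, then some strategy with bids in $\{x_1,\ldots,x_N\}$ has $c(x_n)\leq(1+\eta)D_n$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal P\subseteq\mathbb R^N$ consist of the vectors that are coordinatewise at least $(c(x_1),\ldots,c(x_N))$ for some strategy with these bids. It is the sum of a polytope and the non-negative orthant. So there are finitely many non-negative vectors $z^1,\ldots,z^H$, each with coordinate sum $1$, such that $\mathcal P$ is the set of vectors $v$ with
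$$\sum_nz^h_nv_n\geq\min_B\sum_nz^h_n\,\cost_B(x_n)\qquad(h=1,\ldots,H)\ .$$
Let $u^h_n=\sum_{i\geq n}z^h_i$, and define
\begin{equation}\label{dp}
Y^h_0=0\ ,\qquad Y^h_n=\min_{0\leq i<n}\{Y^h_i+x_nu^h_{i+1}\}\ .
\end{equation}
A bid $x_n$ that follows the bid $x_i$ (with $i=0$ for the first bid) is paid for exactly the targets $x_{i+1},\ldots,x_N$. Hence the right side of inequality $h$ is $Y^h_N$. Each term in the minimum for $Y^h_{n+1}$ is at least $Y^h_n$, so $y^h_n=Y^h_n-Y^h_{n-1}$ satisfies $0\leq y^h_n\leq x_nu^h_n$.

Let $\omega$ be a sufficiently large number. For every $h$ with $y^h_n>0$, phase $n$ contains a {\it group} of {\it type} $h$. It consists of $\lceil\exp(\omega^hu^h_n)\rceil$ equal jobs, of total size $\omega^hy^h_n$. The first phase is non-empty, and later phases may be empty. Let $m$ be the total number of jobs. For $1\leq\ell\leq m$ we have $\ln\ell\leq S_\ell\leq1+\ln\ell$.

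For (i), by Proposition \ref{dl} with equal deadlines, we need $p(J)\leq(1+\eta)x_nS_{|J|}$ for every set $J$ of jobs of the first $n$ phases. Since $S_\ell$ is concave in $\ell$, the left side minus the right side is convex in the number of jobs taken from any one group. So we may assume that $J$ is a non-empty union of groups. Let $h$ be the largest type in $J$, and let $i$ be the first phase from which $J$ contains a group of this type. Then $u^h_i>0$ and $S_{|J|}\geq\omega^hu^h_i$. By \eqref{dp}, $Y^h_n-Y^h_{i-1}\leq x_nu^h_i$, and $Y^{h'}_n\leq x_n$ for every $h'$. Thus
$$p(J)\leq x_n\big(\omega^hu^h_i+H\omega^{h-1}\big)\leq(1+\eta)x_nS_{|J|}$$
for large $\omega$.

For (ii), fix $h$ and let $D_0=0$. Between the times $D_{n-1}$ and $D_n$, only jobs of phases $n,\ldots,N$ run. If $u^h_n=0$, none of them has type $h$. Otherwise at most $2N\exp(\omega^hu^h_n)$ of them do, and these run at total speed at most
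$$\omega^hu^h_n+1+\ln(2N)\leq(1+\eta)\omega^hu^h_n$$
for large $\omega$. The jobs of type $h$ have total size $\omega^hY^h_N$, so
$$Y^h_N\leq(1+\eta)\sum_nu^h_n(D_n-D_{n-1})=(1+\eta)\sum_nz^h_nD_n\ .$$
This holds for every $h$, and therefore $(1+\eta)(D_1,\ldots,D_N)\in\mathcal P$.
\end{proof}

We use this in the following form.

\begin{proposition}\label{red}
Suppose that the ratio $\rho$ can be achieved with $k$ solutions for every speed vector. Let $\eta>0$, $R=(1+\eta)^3\rho$, and $X=(1+\eta)^N$, and consider bids in $\{(1+\eta)^n:1\leq n\leq N\}$.
\begin{enumerate}
\item[(a)] If the algorithms are deterministic, there are $k$ strategies with $\min_ic_i(x)\leq Rx$ for all $x\in[1,X]$.
\item[(b)] If they are randomized, there is a random tuple $(B_1,\ldots,B_k)$ with $\mathbb E[\min_i\cost_{B_i}(x)]\leq Rx$ for all $x\in[1,X]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Run the algorithm on the input of Proposition \ref{tobid} for $x_n=(1+\eta)^n$, and apply (ii) to each solution. Rounding a target up to the next $x_n$ does not change its cost, and increases it by a factor of at most $1+\eta$. Together with (i), this gives (a). For (b), do the same for each outcome of the random bits, and then draw $B_i$ from strategy $i$. Given the random bits, the expected minimum of the costs is at most $\min_ic_i(x)$.
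\end{proof}

\section{Uniformly related machines, deterministic algorithms}\label{sec:rel}
For real $k\geq4$, differentiation gives
\begin{equation}\label{rrel}
\frac1{\rrel(k)}=\max_{0\leq\alpha\leq1}\Big\{\frac{1+\alpha^2}2-\alpha^k\Big\}\ ,
\end{equation}
and the maximum is attained at $\alpha=k^{-1/(k-2)}$. Again we begin with the lower bound.

\begin{proposition}\label{lowrel}
If deterministic algorithms with $k\geq4$ solutions achieve a ratio $\rho<\frac{17}{16}$ for every speed vector, then $\frac1\rho\leq\frac1{\rrel(k)}+\frac{12}{k^2}$.
\end{proposition}
\begin{proof}
Otherwise, there are a real number $t>k$ and $R\in(\rho,\frac{17}{16})$ with $\frac1R\geq\frac1{\rrel(t)}+\frac{12}{t^2}$. Then
\begin{equation}\label{lam}
\frac{1+\alpha^2}2-\lambda+3\lambda^2\leq\frac1R\qquad\mbox{for }0<\alpha\leq1\mbox{ and }\lambda=\min\{\alpha^t,\tfrac1{12}\}\ .
\end{equation}
Indeed, for $\lambda=\frac1{12}$ the left side is at most $\frac{15}{16}$. For $\lambda=\alpha^t\leq\frac2t$ we use \eqref{rrel}. For $\frac2t\leq\lambda=\alpha^t\leq\frac1{12}$, the derivative of the left side with respect to $\lambda$ is at most $\frac1{t\lambda}-1+6\lambda\leq0$, so this case follows from the previous one.

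Take the $k$ strategies of Proposition \ref{red}(a), fix one of them, and let $G=\{x\in[1,X]:c(x)\leq Rx\}$. As before, this is a finite union of closed intervals. We prove $\|G\|\leq\frac1t\ln(2RX)+1$. Since $t>k$ and the $k$ sets cover $[1,X]$, this is a contradiction for large $X$.

Consider two points $a\leq a'$ of $G$, and scale so that $a'=1$. Write $\hat y=\max\{y,a\}$. For a bid set $B$, let $P$ be the sum of its bids below $a$. Let $b_1<\cdots<b_r$ be its bids from the first one that is at least $a$ to the first one that is at least $1$, and let $b_0=0$. Using $b_i(1-b_{i-1})\geq b_i-b_{i-1}$ for $i<r$, we get
\begin{equation}\label{point}
\int_0^1\cost_B(\hat y)\,dy=P+\sum_{i=1}^rb_i(1-b_{i-1})\geq P+1+(b_r-1)(1-b_{r-1})\ .
\end{equation}
On the other hand, $c(\hat y)\leq R\,g(\hat y)$, and
\begin{equation}\label{area}
\int_0^1g(\hat y)\,dy=\frac{1+a^2+\Gamma}2\ ,
\end{equation}
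where $\Gamma$ is the sum of the squared lengths of the components of $[a,1]\setminus G$.

Since $\Gamma\leq(1-a)^2$, the expectation of \eqref{point} gives $1\leq R(1-a+a^2)$. Thus $a(1-a)<\frac1{17}$, and so $a<\frac1{15}$ or $a>\frac{14}{15}$. It follows that $G$ splits into clusters $G_1,\ldots,G_n$, listed in increasing order, with ratios below $\frac{15}{14}$ inside a cluster and above $15$ between clusters. We may assume $n\geq3$. Let $P_i$ be the expected sum of the bids below $\min G_i$. We claim that
\begin{equation}\label{grow}
P_i\leq e^{-t\|G_i\|}P_{i+1}\qquad(i<n)\ .
\end{equation}

Let $a$ and $a'=1$ be the endpoints of $G_i$ after scaling, and let $\alpha=e^{-\|G_i\|}\geq a$. The set $[a,1]\setminus G$ has logarithmic measure $\ln(\alpha/a)$, so its length is at most $1-a/\alpha$. As $a>\frac{14}{15}$,
$$\Gamma\leq(\alpha-a)^2/\alpha^2\leq\alpha^2-a^2\ .$$
Take $\lambda$ as in \eqref{lam}, and let $I=[1-3\lambda,1-2\lambda]$. Let $P'$ be the sum of the bids of $B$ below $\min G_{i+1}$. For $y\in I$, the only bid that can be counted in $\cost_B(\hat y)$ and not in $P'$ is $b_r$. This requires $b_r\geq2$ and $b_{r-1}\leq1-2\lambda$, and in that case $\lambda b_r\leq(b_r-1)(1-b_{r-1})$. Hence
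$$\int_I\cost_B(\hat y)\,dy\leq\lambda P'+(b_r-1)(1-b_{r-1})\ .$$
Subtract this from \eqref{point} and take expectations. By \eqref{area}, the bound $g(\hat y)\geq1-3\lambda$ on $I$, and \eqref{lam},
$$P_i+1-\lambda P_{i+1}\leq R\int_{[0,1]\setminus I}g(\hat y)\,dy\leq R\Big(\frac{1+\alpha^2}2-\lambda(1-3\lambda)\Big)\leq1\ .$$
Since $\lambda\leq\alpha^t$, this proves \eqref{grow}.

Return to the original scale. The first bid that is at least $\min G_1$ has expectation at most $R\min G_1$. By Markov's inequality, it is below $\min G_2$ with probability at least $\frac12$, so $P_2\geq\frac12$. Also, $P_n\leq RX$. Multiplying \eqref{grow} over $2\leq i<n$ gives $t\sum_{i=2}^{n-1}\|G_i\|\leq\ln(2RX)$. The first and last clusters add less than $1$ to $\|G\|$.
\end{proof}

\noindent{\bf The algorithm.} Let $k\geq2$ and $R>1$. Let $f$ be the continuous function with $f=1$ on $[-1,0]$ and $Rf'(t)=-f(t-1)$ for $t>0$. Explicitly,
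$$f(t)=1+\sum_{i\geq1}\frac{(-1)^i\big((t-i+1)^+\big)^i}{i!\,R^i}\ .$$
Suppose that $\tau>0$ satisfies
\begin{equation}\label{tau}
f>0\mbox{ on }[0,\tau]\qquad\mbox{and}\qquad f(\tau+1)\geq f(\tau)^k\ .
\end{equation}
Then $f$ decreases on $[0,\tau]$ from $1$ to $\alpha=f(\tau)$. Draw $U$ uniformly from $[0,1)$. The {\it basic block} consists of the bids $f(t)$ with $t\in(-1,\tau]\cap(U+\mathbb Z)$. It lies in $[\alpha,1]$ and contains $1$. The bid set is the union of the copies of this block scaled by $\alpha^{kn}$, for $n\in\mathbb Z$. Solution $i$, for $i=0,\ldots,k-1$, applies Proposition \ref{tosched} to this strategy scaled by $\alpha^i$. Only expected costs are used, so the algorithm is deterministic. Describing a randomized strategy by a bidding function is a technique that also appears in work on bidding with predictions \cite{DSDA}.

\medskip
\noindent{\bf Analysis.}
\begin{claim}\label{clrel}
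If \eqref{tau} holds, the algorithm is $R$-competitive.
\end{claim}
\begin{proof}
Let $x=f(t)$ with $t\in[0,\tau]$. The bids of the basic block that are paid for $x$ are those with arguments in $(t-1,\tau]$. Their expected sum is
$$\int_{t-1}^\tau f(u)\,du=R\big(f(t)-f(\tau+1)\big)\leq R(x-\alpha^k)\ .$$
Taking $t=0$ shows that the whole block has expected sum at most $R(1-\alpha^k)$. So all smaller blocks together contribute at most $R\alpha^k$, and $c(x)\leq Rx$ on $[\alpha,1]$. By scaling, solution $i$ has ratio at most $R$ whenever the optimum lies in an interval $\alpha^{kn+i}[\alpha,1]$. These intervals cover $(0,\infty)$.
\end{proof}

For $\tau\leq1$ we have $\alpha=1-\tau/R$ and $f(\tau+1)=\frac{1+\alpha^2}2-\frac1R$. For $k\geq4$, take $R=\rrel(k)\leq2$ and $\alpha=k^{-1/(k-2)}\geq\frac12$. Then $\tau=R(1-\alpha)\leq1$, and \eqref{tau} holds by \eqref{rrel}. For $k=2$, take $R=2.225$ and $\tau=2.115$, so that $f(\tau)^2<0.0307<f(\tau+1)$. For $k=3$, take $R=1.943$ and $\tau=1.224$, so that $f(\tau)^3<0.0535<f(\tau+1)$. In both cases $f$ is positive at $\tau$ and at the integers in $[0,\tau]$, and hence it is decreasing and positive on $[0,\tau]$.

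To compare with the lower bound, substitute $\alpha=k^{-1/(k-2)}$ in \eqref{rrel} for $k+\xi$, where $\xi=13/\ln k$. This gives
$$\frac1{\rrel(k+\xi)}-\frac1{\rrel(k)}\geq\alpha^k(1-\alpha^\xi)=\frac{13+o(1)}{k^2}\ .$$
Since $\rrel(k)\to1$, Proposition \ref{lowrel} and Claim \ref{clrel} yield the following.

\begin{theorem}\label{thm:rel}
On any uniformly related machines, deterministic algorithms achieve the ratio $2.225$ with two solutions, $1.943$ with three, and $\rrel(k)$ with $k\geq4$. For all sufficiently large $k$, no ratio below $\rrel(k+13/\ln k)$ can be achieved deterministically with $k$ solutions for every speed vector.
\end{theorem}

\section{Uniformly related machines, randomized algorithms}\label{sec:rand}
The formula for $\rran(t)$ makes sense for all real $t>0$. The lower bound needs one property of this function.

\begin{claim}\label{convex}
The function $\rran$ is non-increasing and convex, and hence continuous, on $(0,\infty)$.
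\end{claim}
\begin{proof}
Monotonicity is clear. Put $\delta=e^u$ and $t=e^v$. The function $\ln\frac{e^\delta-1}\delta=\ln\int_0^1e^{\delta y}dy$ is convex and increasing in $\delta$, so it is convex in $u$. For $\ell=e^w$, the derivative of $-\ln(1-e^{-\ell})$ with respect to $w$ is $-\frac\ell{e^\ell-1}$, which is increasing. Taking $w=u+v$, we see that the logarithm of $\frac{e^\delta-1}{\delta(1-e^{-t\delta})}$ is jointly convex in $(u,v)$. Minimizing over $u$ shows that $\ln\rran(t)$ is a convex, non-increasing function of $\ln t$. As $\ln t$ is concave, $\ln\rran(t)$ is convex in $t$, and so is $\rran(t)$.
\end{proof}

\begin{proposition}\label{lowrand}
If randomized algorithms with $k$ solutions achieve the ratio $\rho$ for every speed vector, then $\rho\geq\rran(k)$.
\end{proposition}
\begin{proof}
Fix an outcome $(B_1,\ldots,B_k)$ in Proposition \ref{red}(b). Let the {\it price} of a bid $b$ be $1$ plus the sum of the bids of its own set up to and including $b$. Let $\phi(x)$ be the smallest price of a bid that is at least $x$, so $\phi(x)=1+\min_i\cost_{B_i}(x)$. Then
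\begin{equation}\label{yao}
\mathbb E\int_1^X\phi(x)\,\frac{dx}{x^2}\leq1+R\ln X\ .
\end{equation}
As long as there is a bid for which another bid is at least as large and has no larger price, delete the former and update the prices. This never increases $\phi$. The remaining bids of all sets are $b_1<\cdots<b_n=X$, and their prices are $C_1<\cdots<C_n$. Let $b_0=1$, and put
$$\delta_j=\ln\frac{b_j}{b_{j-1}}\ ,\qquad\ell_j=\ln\frac{C_j}{C_j-b_j}\ .$$
We have $\sum_j\delta_j=\ln X$. Within one set, the values $\ell_j$ sum to the logarithm of its last price, and this price is at most $1+X(1+\eta)/\eta$. So $\sum_j\ell_j\leq k\ln X+A$, where $A$ depends only on $k$ and $\eta$. After the deletions $\phi=C_j$ on $(b_{j-1},b_j]$, and by Claim \ref{convex} and Jensen's inequality,
$$\int_1^X\phi(x)\,\frac{dx}{x^2}=\sum_j\frac{e^{\delta_j}-1}{1-e^{-\ell_j}}\geq\sum_j\delta_j\,\rran\Big(\frac{\ell_j}{\delta_j}\Big)\geq\ln X\cdot\rran\Big(k+\frac A{\ln X}\Big)\ .$$
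This holds for every outcome. Compare with \eqref{yao}, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\noindent{\bf The algorithm.} Let $\delta$ attain the minimum defining $\rran(k)$, and draw one number $U$ uniformly from $[0,1)$. Solution $i$, for $i=0,\ldots,k-1$, applies Proposition \ref{tosched} to the single bid set $\{e^{\delta(U+i+kn)}:n\in\mathbb Z\}$. Both ingredients are standard. Geometric sequences are distributed cyclically in contract scheduling on several processors \cite{BPZF}, and the random shift is that of \cite{KRT}.

\medskip
\noindent{\bf Analysis.} For an optimum $x$, the smallest bid that is at least $x$, over all $k$ sets, is $xe^{\delta V}$ with $V$ uniform in $[0,1)$. The solution that owns this bid has makespan at most $xe^{\delta V}/(1-e^{-k\delta})$. The expectation of this value is $\rran(k)\,x$, which matches Proposition \ref{lowrand}.

\begin{theorem}\label{thm:rand}
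For every $k\geq1$, the smallest ratio that randomized algorithms with $k$ solutions can guarantee on all sets of uniformly related machines, against an oblivious adversary, is exactly $\rran(k)$.
\end{theorem}

\section{Conclusion}
For arbitrarily many machines and ratios close to $1$, the number of solutions that a deterministic algorithm needs is now known to within one, for identical and for related machines. The exact deterministic ratios for small $k\geq2$ remain open. For two solutions on identical machines the answer lies between $1.385$ and $1.475$. For related machines, Section \ref{sec:bid} turns the question into one about $k$ bidding strategies. Our reduction uses a very large number of machines, so it would be interesting to know how quickly the ratios approach their limits as $m$ grows. We also leave open the exact randomized ratio on identical machines, and sorted inputs on many machines.

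\begin{thebibliography}{99}
\bibitem{AH} S.~Albers and M.~Hellwig. Online makespan minimization with parallel schedules. {\it Algorithmica}, 78(2):492--520, 2017.
\bibitem{BPZF} D.~S. Bernstein, T.~J. Perkins, S.~Zilberstein, and L.~Finkelstein. Scheduling contract algorithms on multiple processors. In {\it Proc. AAAI}, 2002.
\bibitem{CVW} B.~Chen, A.~van Vliet, and G.~J. Woeginger. An optimal algorithm for preemptive on-line scheduling. {\it Operations Research Letters}, 18(3):127--131, 1995.
\bibitem{CX} T.~Chen and J.~Xiao. Improved bounds for online makespan scheduling on related machines. arXiv:2611.38415, 2026.
\bibitem{CKNY} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Incremental medians via online bidding. {\it Algorithmica}, 50(4):455--478, 2008.
\bibitem{DSDA} M.~Degryse, I.~Saakour, C.~D\"urr, and S.~Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.
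\bibitem{EJS} T.~Ebenlendr, W.~Jawor, and J.~Sgall. Preemptive online scheduling: optimal algorithms for all speeds. {\it Algorithmica}, 53(4):504--522, 2009.
\bibitem{ES} T.~Ebenlendr and J.~Sgall. Optimal and online preemptive scheduling on uniformly related machines. {\it Journal of Scheduling}, 12(5):517--527, 2009.
\bibitem{Eps} L.~Epstein. Parallel solutions for preemptive makespan scheduling on two identical machines. arXiv:2210.05543, 2022.
\bibitem{Horn} W.~A. Horn. Some simple scheduling algorithms. {\it Naval Research Logistics Quarterly}, 21(1):177--185, 1974.
\bibitem{KRT} M.-Y. Kao, J.~H. Reif, and S.~R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. {\it Information and Computation}, 131(1):63--79, 1996.
\bibitem{KKST} H.~Kellerer, V.~Kotov, M.~G. Speranza, and Z.~Tuza. Semi on-line algorithms for the partition problem. {\it Operations Research Letters}, 21(5):235--242, 1997.
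\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. {\it Management Science}, 6(1):1--12, 1959.
\bibitem{SC} S.~Sahni and Y.~Cho. Scheduling independent tasks with due times on a uniform processor system. {\it Journal of the ACM}, 27(3):550--563, 1980.
\bibitem{Sg} J.~Sgall. A lower bound for randomized on-line multiprocessor scheduling. {\it Information Processing Letters}, 63(1):51--55, 1997.
\end{thebibliography}

\end{document}
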